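# Cross-validation for a bivariate measure with lines and atoms: the critical kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a sample from a planar law which is the sum of a density $f$, finitely many atoms, and densities carried by finitely many unknown lines. All densities are $C^1$ and decay at infinity, and no three lines are concurrent. We ask whether the shape of the kernel alone can make ordinary least-squares cross-validation ignore the singular part. For lines without atoms and a radial kernel, this happens exactly when the Coulomb energy of the kernel is twice its potential at the origin. Below this value the selected bandwidth $\hat h$ has order $1/n$, and above it $\hat h$ stays away from zero. At equality, if the search interval is short enough, $n^{1/3}\hat h$ converges in law to the minimizer of a Gaussian process. If the kernel also has compact support, the truncated squared error is then $O_P(n^{-1/3})$, a rate which no linear estimate improves uniformly. If $f$ is positive at an atom, no kernel works.

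## 1. Introduction

Sabre [9] studied the estimation of the density $f$ in a planar law of the form

$$d\mu=f(x)\,dx+\sum_{m=1}^{q}a_m\delta_{\omega_m}+\sum_{k=1}^{q'}\varphi_k\,ds_{\ell_k},\tag{1}$$

where $ds_\ell$ is arc length on the line $\ell$. Such laws describe soil measurements in which two variables are sometimes frozen and sometimes linearly related. Near the singular set his estimate uses a window with a hole at its centre. In [10] the smoothing parameters are chosen by cross-validation, but the lines are dropped before the analysis begins, and the atoms lie in known blocks.

We put the lines back and tell the procedure nothing about the singular set. *Can a hole, or any other shape of the kernel, make plain cross-validation ignore it?*

Least-squares cross-validation is due to Rudemo [8] and Bowman [1]. It is asymptotically optimal for bounded densities (Stone [15]) and can be inconsistent for unbounded ones (Devroye [3]). With many ties, the criterion tends to $-\infty$ or $+\infty$ as the bandwidth tends to zero, according to the sign of $\int K^2-2K(0)$ (Silverman [14], Chiu [2]). Savchuk, Hart and Sheather [12] obtain robustness to rounding by choosing kernels for which this sign is positive. This is the closest earlier idea. Żychaluk and Patil [17] modify cross-validation for ties, Saha and Ramdas [11] discard repeated observations, and Schafgans and Zinde-Walsh [13] treat regression with singular regressors. We know of no result for the case of equality, or for lines, which produce no ties.

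For lines we find a different kernel constant, and both of its signs lead to failure. When it vanishes, bias, variance and the noise of the criterion balance at the scale $n^{-1/3}$, which is the right scale for the estimate. For atoms the analogous cancellation is not enough.

Section 2 defines the critical kernels, and Section 3 expands the criterion. Section 4 states the main theorems, which are proved in Section 5. Section 6 gives an explicit example.

## 2. Kernel estimate and critical kernels

Let $X_1,\dots,X_n$ be independent with law (1), and let $\mu_n$ be their empirical measure. We assume the following throughout.

- a) The functions $f$ and $\varphi_k$ are nonnegative, $C^1$ and not identically zero, with $f+|\nabla f|\le C(1+|x|)^{-3}$ and $\varphi_k+|\varphi_k'|\le C(1+|s|)^{-3}$.
- b) The lines are distinct and no three are concurrent. The atoms are distinct, have positive masses and lie off the lines.
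- c) A *kernel* is an even $C^1$ function $K$ on $\mathbb R^2$ with $\int K=1$ and $|K|+|\nabla K|\le C(1+|x|)^{-6}$. It may take negative values.

The constants $c,C>0$ never depend on $n$, $h$ or $x$. Write $N_h=h^{-2}N(\cdot/h)$ for any function $N$. The estimate is $\hat f_h=K_h*\mu_n$. For a unit vector $e$ put

$$R=\int K^2,\qquad M=K*K-2K,\qquad P_eN(t)=\int N(se+te^\perp)\,ds,$$

$$\kappa(e)=P_eM(0)=\int(P_eK)^2-2P_eK(0),\qquad \tau(e)=-\int s^2M(se)\,ds.$$

We call $K$ **critical** if $\kappa\equiv0$.

**Proposition 2.1.**

- i) If $K\ge0$ and $P_eK$ is maximal at $0$, then $\kappa(e)<0$. This covers radially decreasing kernels and products of even decreasing kernels.
- ii) If $K$ is radial, with Fourier transform $\widehat K$, then
$$\pi\kappa=\iint\frac{K(x)K(y)}{|x-y|}\,dx\,dy-2\int\frac{K(x)}{|x|}\,dx,\qquad \pi\tau=\int_0^\infty\frac{(1-\widehat K(r))^2}{r^2}\,dr>0.$$
- iii) There is a critical kernel which is radial, nonnegative, $C^\infty$, compactly supported and zero near the origin.

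Let $e_k$ be the direction of $\ell_k$. We write $P_k,\kappa_k,\tau_k$ for $P_{e_k},\kappa(e_k),\tau(e_k)$, and set

$$\Gamma=\sum_k\kappa_k\int\varphi_k^2,\qquad \Delta=\frac12\sum_k\tau_k\int\varphi_k'^2.$$

## 3. Expansion of the cross-validation criterion

Let $\hat f_{h,-j}$ be the estimate computed without $X_j$. The criterion is

$$LS(h)=\int\hat f_h^2-\frac2n\sum_{j=1}^n\hat f_{h,-j}(X_j).$$

Fix $b>0$. Let $\hat h$ be a measurable minimizer of $LS$ on $(0,b]$, with $\hat h=0$ if there is none. We call $\hat h$ **consistent** if $\hat h\to0$ and $n\hat h^2\to\infty$ in probability.

Let $U_n(g)$ be the average of $g(X_i-X_j)$ over $i\ne j$. The proportion of tied pairs, $A_n=U_n(\mathbf 1_{\{0\}})$, converges to $A=\sum a_m^2<1$. With $J=(K*K)\mathbf 1_{\{x\neq0\}}$, expanding the square gives

$$LS(h)=\frac{R(1-A_n)}{nh^2}+U_n(M_h)-\frac1nU_n(J_h).\tag{2}$$

Put $\Lambda(h)=EM_h(X_1-X_2)$ and $L_n(h)=2\int (M_h*\mu)\,d(\mu_n-\mu)$. Define the remainder $D_n$ by

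$$LS(h)=\frac{R(1-A_n)}{nh^2}+\Lambda(h)+L_n(h)+D_n(h).\tag{3}$$

**Theorem 3.1.** Suppose that $q=0$ or $M(0)=0$.

- i) For some constant $B$, we have $\Lambda(h)=\Gamma/h-B+\Delta h+o(h)$ as $h\to0$.
- ii) $E\sup_{h\le b}h^{7/4}|D_n(h)|\le C/n$.
- iii) For $r\le b$, $E\sup_{r\le h\le2r}|L_n(h)|\le Cn^{-1/2}r^{-1}$. If $q=0$ and all $\kappa_k=0$, the bound improves to $C(nr)^{-1/2}$.

## 4. Asymptotic theorems

If $\ell_j$ crosses $\ell_k$, let $p_{jk}$ be the crossing point and $\theta_{jk}$ the angle. Put

$$G_k=\int_{\ell_k}\varphi_k^2f\,ds+\sum_{j:\ \ell_j\text{ crosses }\ell_k}\frac{\varphi_k(p_{jk})^2\varphi_j(p_{jk})}{|\sin\theta_{jk}|}.$$

With independent two-sided Brownian motions $W_k$, define for $u>0$

$$Y(u)=\frac R{u^2}+\Delta u+Z(u),\qquad Z(u)=2\sum_k\sqrt{G_k}\int\frac1uP_kM\Big(\frac tu\Big)\,dW_k(t).$$

**Theorem 4.1 (lines).** Let $q=0$ and $q'\ge1$.

- i) If $\Gamma<0$, then $n\hat h\to2R/|\Gamma|$ in probability.
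- ii) If $\Gamma>0$, then $P(\hat h\ge c)\to1$ for some $c>0$. The same holds if all $\kappa_k=0$ and $\Lambda(h)<-B$ for some $h\le b$, as is the case when $\Delta<0$.
- iii) If $\Gamma=0$ but some $\kappa_k\ne0$, then $\hat h$ is not consistent.
- iv) Suppose that all $\kappa_k=0$ and $\Delta>0$. Suppose also that $\Lambda>-B$ on $(0,b]$, which then holds for all small $b$. Then $Y$ has almost surely a unique minimizer, and
$$n^{1/3}\hat h\ \xrightarrow{\ \mathcal L\ }\ \operatorname*{argmin}_{u>0}Y(u).$$
The limit is not constant if some $G_k>0$.

For a radial kernel $\Delta>0$ automatically, by Proposition 2.1. This gives a complete answer for such kernels.

**Corollary 4.1.** Let $q=0$ and $q'\ge1$, and let $K$ be radial. If

$$\iint\frac{K(x)K(y)}{|x-y|}\,dx\,dy=2\int\frac{K(x)}{|x|}\,dx,$$

then $\hat h$ is consistent for every sufficiently small $b$. Otherwise it is consistent for no $b$.

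How small $b$ must be depends on $\mu$. To remove this dependence, take $b=b_n\to0$ with $n^{1/3}b_n\to\infty$. The minimizer over a small fixed interval lies in $(0,b_n]$ with probability tending to one, so the limit law is unchanged.

Near a line, $\hat f_h$ has size $1/h$ on a strip of width $h$. We therefore measure its error by the truncated loss

$$d(g)=\int\min\{(g-f)^2,1\}\,w(x)\,dx,\qquad w(x)=(1+|x|)^{-3}.$$

**Theorem 4.2 (optimal rate).** Let $q=0$ and $q'\ge1$.

- i) In case iv) of Theorem 4.1, if $K$ has compact support, then $d(\hat f_{\hat h})=O_P(n^{-1/3})$. In cases i) and ii), $P(d(\hat f_{\hat h})\ge c)\to1$ for some $c>0$.
- ii) For every kernel, $\inf_{h\le b}E\,d(\hat f_h)\ge cn^{-1/3}$ for large $n$.
- iii) There is a fixed family $\mathcal F$ of laws satisfying a) and b) with a common constant, each with one or two lines and no atoms, with the following property. Every linear estimate $\tilde f(x)=n^{-1}\sum_i\Psi_n(x,X_i)$, with $\Psi_n$ any nonrandom measurable function, satisfies
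$$\sup_{\mu\in\mathcal F}E\,d(\tilde f)\ge cn^{-1/3}.$$

Part iii) covers the estimates of [9, 10] for any nonrandom choice of windows, parameters and exceptional set.

**Theorem 4.3 (atoms).** Suppose that $f(\omega_m)>0$ for some $m$, and let $q'\ge0$. For every kernel, every $b$, and all sequences with $\sqrt n\,\alpha_n\to\infty$ and $\beta_n\to0$,

$$P(\alpha_n\le\hat h\le\beta_n)\to0.$$

In particular, no kernel makes $\hat h$ consistent.

The last theorem shows that the straightness of the lines matters.

**Theorem 4.4 (curves).** Let $q=0$, and replace the lines by one simple closed $C^4$ curve, with curvature $k(s)$ and a $C^1$ density $\varphi\not\equiv0$. Let $K$ be radial, $C^2$ and compactly supported. Then parts i), ii) and iv) of Theorem 4.1 hold with

$$\Gamma=\kappa\int\varphi^2,\qquad \Delta=\frac\tau2\int\Big(\varphi'^2-\frac{k^2}4\varphi^2\Big),\qquad G=\int\varphi^2f\,ds.$$

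In particular, if $\varphi$ is constant, no such kernel makes $\hat h$ consistent.

The quadratic form in $\Delta$ is that of the operator $-d^2/ds^2-k^2/4$, familiar from thin waveguides [5].

## 5. Proofs

### 5.1. Proof of Proposition 2.1

i) We have $\int(P_eK)^2\le P_eK(0)$, so $\kappa(e)\le-P_eK(0)<0$. For product kernels, recall that a convolution of even decreasing functions is even and decreasing.

ii) Polar coordinates give $\pi\kappa=\int M(x)|x|^{-1}dx$ and $\pi\tau=-\int M(x)|x|\,dx$. The first is the stated formula. For the second, use the classical identity $2\pi|x|=\int(1-\cos\xi\cdot x)|\xi|^{-3}d\xi$ together with $\widehat M-\widehat M(0)=(1-\widehat K)^2$.

iii) Start from a smooth, compactly supported, radially decreasing density. Cut a small smooth hole at the origin and renormalize. By i), ii) and dominated convergence, the resulting kernel $K^0$ has $\kappa<0$.

Next take a smooth radial density $K^1$ supported in $\{1\le|x|\le1+\eta\}$. Its potential at the origin is at most $1$. Its energy tends to infinity as $\eta\to0$, by lower semicontinuity, because the uniform law on a circle has infinite energy. So $\kappa>0$ for small $\eta$. Along the segment from $K^0$ to $K^1$, $\kappa$ is continuous and must vanish somewhere. ∎

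### 5.2. Proof of Theorem 3.1

Let $(s_k,t_k)$ be orthonormal coordinates in which $\ell_k=\{t_k=0\}$.

**Lemma 5.1.** Let $N$ be continuous with $|N|\le C(1+|x|)^{-5}$, and put $g_{k,h}=h^{-1}\varphi_k(s_k)P_kN(t_k/h)$. Uniformly in $x$ and $h\le2b$,

$$N_h*\mu(x)=\sum_ma_mN_h(x-\omega_m)+\sum_kg_{k,h}(x)+O(1).$$

Moreover, $\int_{\ell_k^c}|g_{k,h}|\,d\mu\le C$ and $\int_{\ell_k^c}g_{k,h}^2\,d\mu\le C/h$.

*Proof.* The term $N_h*f$ is bounded. The line $\ell_k$ contributes

$$h^{-1}\int N\big(\sigma e_k+(t_k/h)e_k^\perp\big)\varphi_k(s_k-h\sigma)\,d\sigma.$$

Replacing $\varphi_k(s_k-h\sigma)$ by $\varphi_k(s_k)$ costs $O(1)$. The image under $t_k$ of $\mu$ restricted to $\ell_k^c$ is a bounded density plus finitely many masses away from $0$. Since $|P_kN(t)|\le C(1+|t|)^{-4}$, the two integral bounds follow. ∎

Consider the components of $\mu$ in pairs. The law of $X_1-X_2$ is

$$A\delta_0+\sum_k\rho_k\,ds_{\mathbb Re_k}+p(x)\,dx+\nu,\qquad\rho_k(s)=\int\varphi_k(s')\varphi_k(s'+s)\,ds'.\tag{4}$$

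Here $p$ comes from the pairs involving $f$ and from the pairs of crossing lines. It is bounded and $C^1$, with bounded gradient. The measure $\nu$ collects the other pairs and is supported away from $0$.

i) Integrate $M_h$ against (4). The first term gives $0$ and the last gives $O(h^4)$. Since $M$ is even and $\int M=-1$, dominated convergence gives $\int M(x)p(hx)\,dx=-p(0)+o(h)$. We set $B=p(0)$. Finally,

$$\rho_k(0)-\rho_k(s)=\frac12\int\big(\varphi_k(s'+s)-\varphi_k(s')\big)^2ds'$$

is at most $\frac12s^2\int\varphi_k'^2$, and is equivalent to this bound as $s\to0$. Hence

$$h^{-1}\int M(se_k)\rho_k(hs)\,ds=\frac{\kappa_k}h\int\varphi_k^2+\frac{h\tau_k}2\int\varphi_k'^2+o(h).$$

ii) For a process $\xi$ which is $C^1$ in $h$,

$$\Big\|\sup_{r\le h\le r'}|\xi(h)|\Big\|_2\le\|\xi(r)\|_2+\int_r^{r'}\|\xi'(h)\|_2\,dh.\tag{5}$$

We have $\partial_hM_h=h^{-1}M^\bullet_h$, where $M^\bullet=-2M-x\cdot\nabla M$. This function satisfies the hypothesis of Lemma 5.1. Also $M^\bullet(0)=-2M(0)$, and integration by parts gives $P_kM^\bullet(0)=-\kappa_k$.

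Let $N$ be $M$ or $M^\bullet$. By (4), $EN_h(X_1-X_2)^2\le Ch^{-3}$. The degenerate part of the Hoeffding decomposition of $U_n(N_h)$ therefore has $L^2$ norm at most $Cn^{-1}h^{-3/2}$. Also by (4), $E\sup_{r\le h\le2r}|U_n(J_h)|\le C/r$.

Now $D_n$ is the degenerate part of $U_n(M_h)$ minus $n^{-1}U_n(J_h)$. So (5) gives $E\sup_{r\le h\le2r}|D_n|\le Cn^{-1}r^{-3/2}$. Multiply by $r^{7/4}$ and sum over $r=2^{-j}b$.

iii) If $q>0$, then $N(0)=0$ and $EN_h(X_1-\omega_m)^2\le Ch^{-2}$. In all cases Lemma 5.1 thus gives $\int(N_h*\mu)^2d\mu\le Ch^{-2}$. If $q=0$ and all $\kappa_k=0$, then $g_{k,h}$ vanishes on $\ell_k$, and the bound becomes $C/h$. Apply (5) to $L_n$. ∎

### 5.3. Proof of Theorem 4.1, parts i), ii) and iv)

**The case $\Gamma\ne0$.** For later use we assume here only that $q=0$ or $M(0)=0$. Summing Theorem 3.1 iii) over dyadic intervals gives $\sup_{h\le b}h^{5/4}|L_n(h)|=O_P(n^{-1/2})$. Both $n^{-1/4}h^{-5/4}$ and $n^{-3/4}h^{-7/4}$ are weighted geometric means of $1/h$ and $1/(nh^2)$. So, uniformly in $h\le b$,

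$$LS(h)=\frac{R(1-A)+o_P(1)}{nh^2}+\frac{\Gamma+o_P(1)}h+O(1).\tag{6}$$

If $\Gamma<0$, put $h=v/n$ and divide by $n$. The function $R(1-A)v^{-2}+\Gamma v^{-1}$ has a unique minimum, which is negative. Its limits at $0$ and $\infty$ are $+\infty$ and $0$. Hence $n\hat h\to2R(1-A)/|\Gamma|$ in probability.

If $\Gamma>0$, then with probability tending to one $LS(h)\ge\Gamma/(2h)-C$ for all $h\le b$, while $LS(b)\le C$. Hence $\hat h\ge c$.

**Localization when all $\kappa_k=0$.** Put

$$\varepsilon=n^{-1/3},\qquad Y_n(u)=\frac{LS(u\varepsilon)+B}{\varepsilon},\qquad Z_n(u)=\frac{L_n(u\varepsilon)}{\varepsilon}.$$

Theorem 3.1 gives $E\sup_{r\le u\le2r}|Z_n(u)|\le Cr^{-1/2}$, and $|D_n(u\varepsilon)|/\varepsilon\le O_P(\varepsilon^{1/4})u^{-7/4}$ uniformly. Summing over dyadic intervals, we get, uniformly in $u\le b/\varepsilon$,

$$\Big|Y_n(u)-\frac R{u^2}-\frac{\Lambda(u\varepsilon)+B}\varepsilon\Big|\le O_P(1)\big(u^{1/2}+u^{-3/2}+u^{-7/4}\big).\tag{7}$$

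Since $\Lambda(h)+B\ge-Ch$, this implies $LS(h)+B\ge-Ch-O_P(\varepsilon^{1/2})$ uniformly in $h\le b$. If $\Lambda(h_1)<-B$ for some $h_1\le b$, then $LS(h_1)+B$ has a negative limit, so $\hat h\ge c$. This completes ii).

In case iv) we have $\Lambda(h)+B\ge ch$ on $(0,b]$. The terms $Ru^{-2}$ and $cu$ dominate the right side of (7) as $u\to0$ and as $u\to\infty$, while $Y_n(1)=O_P(1)$. So $\hat h/\varepsilon$ and $\varepsilon/\hat h$ are tight.

**The limit process.** Apply Lemma 5.1 with $N=M$. The covariance of $Z_n(u)$ and $Z_n(v)$ is

$$4\varepsilon\sum_{j,k}\int g_{j,u\varepsilon}\,g_{k,v\varepsilon}\,d\mu+o(1).$$

Near $0$, the image under $t_k$ of $\varphi_k(s_k)^2\mathbf 1_{\ell_k^c}\,\mu$ has a continuous density, whose value at $0$ is $G_k$. So the term $j=k$ tends to

$$\frac{4G_k}{uv}\int P_kM(t/u)\,P_kM(t/v)\,dt.$$

For $j\ne k$ the integrand vanishes on $\ell_j\cup\ell_k$. Off these two lines, the set $\{|t_j|\le T\varepsilon,\ |t_k|\le T\varepsilon\}$ has measure $O(\varepsilon^2)$ for fixed $T$, because no third line passes through the crossing. It contributes $O(\varepsilon)$. By Cauchy–Schwarz, its complement contributes at most $CT^{-7/2}+o(1)$. Letting $T\to\infty$ shows that these terms tend to zero.

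The summands of $Z_n(u)$ are $O(\varepsilon)$, so Lindeberg's theorem gives finite-dimensional convergence to $Z$. The variance bound for $M^\bullet$ gives $E(Z_n(u)-Z_n(v))^2\le C(u-v)^2$ on compact subsets of $(0,\infty)$, hence tightness. Thus $Y_n\to Y$ in law, uniformly on compact sets.

The process $Z$ inherits the dyadic bounds, so $Y$ tends to $+\infty$ at both ends. If all $G_k=0$, then $Y$ is deterministic and strictly convex. Otherwise $\operatorname{Var}(Z(u)-Z(v))>0$ for $u\ne v$, since $\operatorname{Var}Z(u)$ is a positive multiple of $1/u$. A continuous Gaussian process on a $\sigma$-compact metric space with this property almost surely attains its infimum at no more than one point [6, Lemma 2.6].

Locally uniform convergence in law, uniqueness of the limiting minimizer and tightness of $\hat h/\varepsilon$ now give the result, by the argmax theorem [16, Theorem 3.2.2]. If some $G_k>0$, the minimizer cannot be a constant $u_0$, because the nondegenerate normal variable $Y(2u_0)-Y(u_0)$ would then be nonnegative. ∎

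### 5.4. Proof of Theorem 4.2

We keep $\varepsilon=n^{-1/3}$ and begin with two ranges of bandwidths.

*Very small $h$.* Separating the discs of radius $Th$ around the observations gives

$$\int\min(\hat f_h^2,1)\le\pi T^2nh^2+\int_{|x|>T}|K|.$$

Also $d(\hat f_h)\ge\frac12d(0)-\int\min(\hat f_h^2,1)$. So there is $\delta>0$ such that

$$d(\hat f_h)\ge c\quad\text{whenever } nh^2\le\delta.\tag{8}$$

*Fixed $h$.* For $h_0>0$, (5) gives $E\sup_{h_0\le h\le b}|\hat f_h(x)-K_h*\mu(x)|\le Cn^{-1/2}$. The function $h\mapsto d(K_h*\mu)$ is continuous. It is positive, because $\int K_h*\mu=1>\int f$. Hence

$$P\Big(\inf_{h_0\le h\le b}d(\hat f_h)\ge c\Big)\to1.\tag{9}$$

**Part i).** The second assertion follows from (8) and (9). For the first, let $K$ vanish outside the disc of radius $\rho$. By tightness we may restrict to $\varepsilon/T\le h\le T\varepsilon$.

The points within distance $\rho T\varepsilon$ of a line have $w$-measure $O(\varepsilon)$. At any other point, $K_h*\mu=K_h*f=f+O(\varepsilon)$, and (5) gives

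$$E\sup_h\big(\hat f_h(x)-K_h*\mu(x)\big)^2\le\frac C{n\varepsilon^2}=C\varepsilon.$$

Integrating against $w$ proves i).

The lower bounds use a standard symmetrization.

**Lemma 5.2.** Let $\Psi_1,\dots,\Psi_n$ be i.i.d. real variables with average $\bar\Psi$, and let $z\in\mathbb R$. If $r=E\min\{(\bar\Psi-z)^2,1\}\le1/16$, then

$$n^{-1}E\min\{(\Psi_1-\Psi_2)^2,n^2\}\le112\,r.$$

*Proof.* Let $S$ be the difference of two independent copies of $\bar\Psi$, so that $E\min(S^2,1)\le4r$. For $0\le\lambda\le1$ put $\chi=E\cos(\lambda(\Psi_1-\Psi_2)/n)\in[0,1]$. Then $\chi^n=E\cos\lambda S\ge1-8r$, so $n(1-\chi)\le16r$. Integrate over $\lambda$ and use $1-y^{-1}\sin y\ge\min(y^2,1)/7$. ∎

**Part ii).** By (8) and (9), two ranges remain.

Suppose that $nh^2\ge\delta$ and $h\le\varepsilon$. Let $x$ lie in a fixed closed disc on which $f>0$, and put $\Psi_i=K_h(x-X_i)$. With probability at least $ch^2$, we have both $|\Psi_1|\ge\|K\|_\infty/(2h^2)$ and $|\Psi_2|\le\|K\|_\infty/(4h^2)$. By Lemma 5.2, the truncated risk at $x$ is at least $c\min\{1/(nh^2),nh^2\}\ge c\varepsilon$.

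Suppose that $\varepsilon\le h\le h_0$. Take a closed segment of $\ell_1$ which avoids the other lines and on which $\varphi_1>0$. Take also an interval on which $|P_1K|\ge c$. By Lemma 5.1, these determine a rectangle of area at least $ch$ on which

$$|E\hat f_h-f|\ge c/h-C,\qquad\operatorname{Var}\hat f_h\le C/(nh^3)\le C.$$

For small $h_0$, Chebyshev's inequality gives $E\,d(\hat f_h)\ge ch\ge c\varepsilon$.

**Part iii).** We exploit the fact that a smooth density is a mixture of line measures. Passing to mixtures is a classical way of bounding linear estimates; see [4].

Let $\psi(y)=(1-|y|^2)_+^2$, and let $f_1$ be a compactly supported $C^1$ probability density vanishing on the unit disc. Let $\mu_0$ be the equal mixture of the standard normal law and a normal law on a line which misses the closed unit disc. For a small fixed $\eta_1>0$ put

$$\mu[\nu]=\mu_0+\eta_1\big(\nu-\nu(\mathbb R^2)f_1\,dy\big).$$

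The family $\mathcal F$ consists of $\mu_0$, of $\mu_*=\mu[\psi\,dy]$, and of the laws $\mu_\ell=\mu[\psi\,ds_\ell]$. Here $\ell=\{y\cdot\theta=t\}$, with $\theta\in S^1$ and $|t|<1$. Write $\langle\cdot\rangle$ for the uniform average over $(\theta,t)$. Then $\mu_*\le C\mu_0$ and $\langle\mu_\ell\rangle\le C\mu_0$.

Fix $x$ with $|x|\le1/2$, and write $\Psi=\Psi_n(x,\cdot)$. Let $f_\mu$ be the density part of $\mu$, and put

$$r(\mu)=E_\mu\min\{(\tilde f(x)-f_\mu(x))^2,1\},\qquad\eta=r(\mu_0)+r(\mu_*)+\langle r(\mu_\ell)\rangle.$$

It suffices to prove $\eta\ge c\varepsilon$ and integrate over $x$. We may assume that $\eta$ is below a small constant.

*Truncation.* By Lemma 5.2 and Fubini's theorem, there is a number $z$ for which

$$v(\mu):=n^{-1}\int\min\{(\Psi-z)^2,n^2\}\,d\mu$$

satisfies $v(\mu_0)\le C\eta$. Hence $v(\mu_*)+\langle v(\mu_\ell)\rangle\le C\eta$ as well. Put

$$\Psi^\circ=(\Psi-z)\mathbf 1_{\{|\Psi-z|\le n\}},\qquad\beta(\mu)=z+\int\Psi^\circ d\mu-f_\mu(x).$$

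Under $\mu$, we have $\tilde f(x)=z+\int\Psi^\circ d\mu_n$ except with probability at most $v(\mu)$. The right side has variance at most $v(\mu)$. Therefore

$$\min\{\beta(\mu)^2,1\}\le2r(\mu)+3v(\mu).\tag{10}$$

*Reduction to line integrals.* Put $F=(\Psi^\circ-\int\Psi^\circ f_1)\psi$ and $F_\theta(t)=\int_\ell F\,ds$. Then $\int F^2\le Cn\eta$, and

$$\beta(\mu_*)-\beta(\mu_0)=\eta_1\Big(\int F-\psi(x)\Big),\qquad\beta(\mu_\ell)-\beta(\mu_0)=\eta_1F_\theta(t).$$

Since $\psi(x)\ge9/16$, (10) gives $\int F_\theta\,dt=\int F\ge1/2$ for every $\theta$. It also shows that the set $E_\theta=\{t:|F_\theta(t)|>1/8\}$ has average length at most $C\eta$.

*A Radon inequality.* Let $[g]^2=\iint(g(t)-g(t'))^2(t-t')^{-2}dt\,dt'$. The Fourier slice identity $\widehat{F_\theta}(\lambda)=\widehat F(\lambda\theta)$ (see [7]) and Plancherel's theorem give $\int[F_\theta]^2d\theta=C\int F^2$. By Markov's inequality, some $\theta$ has both $|E_\theta|\le C\eta$ and $[F_\theta]^2\le Cn\eta$.

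Let $g=(|F_\theta|-1/8)_+$. It vanishes off $E_\theta\subset[-1,1]$, and $\int g\ge1/4$. For every $t$ we have $\int_{E_\theta^c}(t-t')^{-2}dt'\ge4/|E_\theta|$. So

$$Cn\eta\ge[F_\theta]^2\ge[g]^2\ge\frac8{|E_\theta|}\int g^2\ge\frac8{|E_\theta|^2}\Big(\int g\Big)^2\ge\frac c{\eta^2}.$$

Hence $\eta\ge cn^{-1/3}$. ∎

### 5.5. Proof of Theorem 4.3 and of Theorem 4.1 iii)

**The case $q>0$, $M(0)\ne0$.** This is essentially the argument of [2]. By (2), for $h\le\delta$,

$$|h^2LS(h)-A_nM(0)|\le\frac Rn+C\,U_n\big(\mathbf 1_{\{x\ne0\}}(1+|x|/\delta)^{-6}\big).$$

The expectation of the last term tends to zero with $\delta$. Fix $\delta$ small. With probability tending to one, $h^2LS(h)$ then has the sign of $M(0)$ and stays away from zero on $(0,\delta]$. If $M(0)<0$, then $\hat h=0$. If $M(0)>0$, then $\hat h\ge c$, because $LS(b)$ converges.

Now let $q=0$ or $M(0)=0$. The case $\Gamma\ne0$ was settled by (6).

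**The case $\Gamma=0$.** We may assume $\alpha_n\le\beta_n\le b$. Put $\gamma_n=\beta_n+(\sqrt n\,\alpha_n)^{-1}$, so that $2n^{-1/4}\le\gamma_n\to0$. By (3) and Theorem 3.1,

$$\inf_{\alpha_n\le h\le\beta_n}\big(LS(h)+B\big)\ge-O_P(\gamma_n).\tag{11}$$

We compare these bandwidths with some smaller ones. Let $u_n=\gamma_n^{-1/2}$. Fix $Q>1$ and an integer $I$, and put $h_j=Q^ju_nn^{-1/2}$ for $1\le j\le I$. Theorem 3.1 gives

$$u_n\big(LS(h_j)+B\big)=2Q^{-j}\sqrt n\int h_j(M_{h_j}*\mu)\,d(\mu_n-\mu)+o_P(1).$$

By Lemma 5.1, in $L^2(\mu)$ as $h\to0$,

$$h\,M_h*\mu=\sum_ma_m\,hM_h(\cdot-\omega_m)+\sum_k\kappa_k\varphi_k\mathbf 1_{\ell_k}+o(1).$$

The first sum tends to zero in $L^1(\mu)$. The second is bounded and has mean $\Gamma=0$. After normalization the summands are $O(1/u_n)$, so Lindeberg's theorem applies. The vector $\big(\frac12Q^ju_n(LS(h_j)+B)\big)_{j\le I}$ converges in law to a centred normal vector $V$ with

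$$\operatorname{Cov}(V_i,V_j)=v_0+\sigma^2\varrho\big(Q^{|i-j|}\big),$$

where

$$v_0=\sum_k\kappa_k^2\int\varphi_k^3,\qquad\sigma^2=\sum_ma_m^2f(\omega_m),\qquad\varrho(\lambda)=\frac1\lambda\int M(x)M(x/\lambda)\,dx.$$

Since $u_n\gamma_n\to0$, (11) and the minimality of $\hat h$ give

$$\limsup_nP(\alpha_n\le\hat h\le\beta_n)\le P(V_1\ge0,\dots,V_I\ge0).\tag{12}$$

In Theorem 4.1 iii) we have $v_0>0$, and $I=1$ bounds (12) by $1/2$. A consistent $\hat h$ would lie in some such interval $[\alpha_n,\beta_n]$ with probability tending to one, so $\hat h$ is not consistent.

In Theorem 4.3 we have $\sigma>0$. As $Q\to\infty$, $\varrho(Q^i)\to0$ for every $i\ge1$. So $V$ tends in law to $(\sqrt{v_0}\,\zeta_0+\sigma\|M\|_2\,\zeta_j)_{j\le I}$, where the $\zeta_j$ are independent standard normal variables. The probability that all these coordinates are nonnegative tends to zero as $I\to\infty$. ∎

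### 5.6. Proof of Theorem 4.4

Sections 5.2 and 5.3 used the geometry only through Lemma 5.1, the moment bounds drawn from (4), the value of $G_k$ and the expansion of $\Lambda$. We check each of them.

Let $\gamma$ parametrize the curve by arc length. In a tubular neighbourhood write $x=\gamma(s)+t\,\mathbf n(s)$. The functions $N=M$ and $N=M^\bullet$ are radial, $C^1$ and compactly supported. For small $h$, only points $\gamma(s+\sigma)$ with $|\sigma|\le Ch$ contribute to $N_h*\mu(x)$, and for them

$$x-\gamma(s+\sigma)=t\,\mathbf n(s)-\sigma\gamma'(s)+O(h^2).$$

The curve therefore contributes $h^{-1}\varphi(s)PN(t/h)+O(1)$. Off the curve, $t$ has a continuous density near $0$. After weighting by $\varphi(s)^2$, its value at $0$ is $G$. This gives Lemma 5.1 and the covariance of $Z$. The moment bounds follow from $P(|X_1-X_2|\le r)\le Cr$.

In $\Lambda$, the pairs involving $f$ again give a constant plus $o(h)$. For pairs on the curve, Taylor's formula gives

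$$|\gamma(s+\tfrac\sigma2)-\gamma(s-\tfrac\sigma2)|=|\sigma|\Big(1-\frac{k(s)^2\sigma^2}{24}+O(|\sigma|^3)\Big).$$

Write $M(x)=m(|x|)$ and substitute $\sigma=hv$. These pairs contribute

$$\frac\kappa h\int\varphi^2+\frac{h\tau}2\int\varphi'^2-\frac h{24}\int k^2\varphi^2\int_{\mathbb R}|v|^3m'(|v|)\,dv+o(h).$$

The last integral equals $3\tau$, by integration by parts. This gives the stated $\Gamma$ and $\Delta$.

If $\varphi$ is constant, then $\Delta<0$. So either $\kappa\ne0$, or $\kappa=0$ and $\Delta<0$. Part i) or part ii) applies in each case. ∎

## 6. Example

Let $\mu$ give mass $1-p$ to the standard normal law in the plane, and mass $p\in(0,1)$ to the standard normal law on a line through the origin. Consider the kernels

$$K^\lambda(x)=\frac1{2\pi}\big(1-2\lambda+\lambda|x|^2\big)e^{-|x|^2/2},\qquad\lambda\ge0.$$

As $\lambda$ grows, a crater forms at the centre. Since $\widehat{K^\lambda}(r)=(1-\lambda r^2)e^{-r^2/2}$, Gaussian integrals give

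$$R=\frac{1-2\lambda+2\lambda^2}{4\pi},\qquad\kappa=\frac{\frac34\lambda^2-(2\sqrt2-1)(1-\lambda)}{2\sqrt\pi},\qquad\tau=\frac{(\sqrt2-1)(1+\lambda)+\lambda^2/4}{\sqrt\pi}.$$

The only critical value is

$$\lambda_*=\tfrac23\Big(\sqrt{6+2\sqrt2}+1-2\sqrt2\Big)\approx0.762.$$

For $\lambda<\lambda_*$ the bandwidth collapses. With the normal kernel, $\lambda=0$, we get $n\hat h\to2/((2\sqrt2-1)p^2)$. The estimate then tends to zero in measure, however small $p$ is.

For $\lambda>\lambda_*$ the bandwidth stays away from zero. For $\lambda=\lambda_*$ and small $b$, Theorem 4.1 iv) applies with

$$\Delta=\frac{\tau p^2}{8\sqrt\pi},\qquad G=\frac{(1-p)p^2}{4\pi^2}\sqrt{\frac{2\pi}3}.$$

The hollow windows of [10] vanish on the coordinate axes before smoothing. Any kernel with that property has $\kappa(e)=\int(P_eK)^2>0$ in the two axis directions. For a horizontal or vertical line, such a hole goes past the critical shape.

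## 7. Conclusions

Among radial kernels, one identity decides whether cross-validation survives unknown lines in the absence of atoms. A compactly supported kernel satisfying it attains the best rate available to linear estimates under the truncated loss, provided the search interval is short enough. Atoms at which $f$ is positive cannot be handled by the shape of the kernel. They need a separate treatment, such as the localization in [10] or the deletion in [11].

The lower bound of Theorem 4.2 concerns linear estimates only; a procedure which first deletes collinear points is not subject to it. We have not settled the borderline case $\Delta=0$, which cannot occur for lines and a critical radial kernel, nor the case in which $f$ vanishes at every atom.
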